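# Link Selection without Twirling: A Closed-Form Variance and the Optimal Small-Gap Cost

Claude

*Autonomous unpublished manuscript*

***Abstract*—LinkSelFiE finds the best of $L$ quantum links with error probability $\delta$ at a cost of order $\sum_i\Delta_i^{-2}\ln(1/\delta)$, where the $\Delta_i$ are fidelity gaps. We study how far this can be improved when the links are arbitrary memoryless $d$-dimensional channels whose entanglement fidelities exceed a fixed $F_{\min}>1/d$. We assign to each channel a closed-form quantity $\sigma^2\le F(1-F)$ and prove that it is the least asymptotic variance of unbiased fidelity estimation. As $\delta\to0$ and then the gaps tend to zero, with all $\sigma_i$ bounded below, the optimal number of link uses equals that of a Gaussian bandit with variances $\sigma_i^2$, including the leading constant. The lower bound allows all adaptive quantum protocols that choose links classically. The matching protocol needs only the links, classical communication and ideal local quantum processors. For qubit links that act identically in both directions, and with ideal gates, a one-qubit protocol needs $O(\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i))$ bounces up to logarithms and tolerates preparation and measurement errors. In the small-gap limit, twirling costs nothing on Pauli links, at least a factor of two on amplitude damping links, and a quadratic slowdown on unitary links.**

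***Index Terms*—Quantum Networks, Link Selection, Fidelity Estimation, Lower Bounds**

## I. Introduction

Two nodes of a quantum network are often joined by several noisy links, and must find out which one to use. Liu, Li, Wang and Lui [1] treat this as best arm identification. Their algorithm, LinkSelFiE, runs network benchmarking [2] on the surviving links and discards those that are clearly inferior. Its cost is

$$O\Big(\sum_i \frac{C}{\Delta_i^2}\log\Big(\frac L\delta\log\frac4{\Delta_i}\Big)\Big)\cdot\sum_{m\in\mathcal M}m \tag{1}$$

bounces, where $\mathcal M$ is the set of bounce numbers and $C$ comes from a regression analysis. No lower bound is given there.

Part of the possible improvement is understood. Bounce numbers of order $1/(1-F)$ estimate the infidelity to multiplicative precision [4], which corresponds to a variance of order $1-F$ per link use. Testing Choi states against the ideal pair gives variance $F(1-F)$. For depolarizing links this is the natural limit, and network benchmarking twirls every link into a depolarizing one.

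The physical link, however, need not be depolarizing. We ask what selection costs when the protocol may use the link as it is. The noise is unknown, so the protocol must stay correct for all channels while exploiting the ones it meets.

Our contributions are as follows. Except in the first item, fidelities are assumed to exceed $F_{\min}>1/d$.

- We give a closed form $\sigma^2(\mathcal E)$ for the least asymptotic variance of unbiased fidelity estimation, for every channel (Theorem 4).
- We prove a lower bound for link selection, as $\delta\to0$, on every instance and against adaptive quantum protocols (Theorem 1).
- We attain this bound, with its constant, when the gaps are small, the $\sigma_i$ are bounded below and local operations are ideal (Theorem 2 and Corollary 1).
- For qubit links that act identically in both directions, and with ideal gates, we give a bounce protocol with a finite-$\delta$ guarantee (Theorem 3). For two links its rate is within a constant factor of optimal on every instance.

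Sections II and III give background and the model. Section IV presents the algorithms and results, and Section V evaluates them on standard noise models. Section VI discusses related work and Section VII concludes. Proofs are in the Appendix.

## II. Background

### A. Fidelity and Network Benchmarking

Let $\mathcal E$ be a channel on $\mathbb C^d$ with Kraus operators $K_a$, and let $\Phi=|\Phi\rangle\langle\Phi|$ be the maximally entangled state. The entanglement fidelity is

$$F(\mathcal E)=\operatorname{tr}[\Phi\,(\mathcal E\otimes\mathrm{id})(\Phi)]=\sum_a|\operatorname{tr}K_a|^2/d^2 .$$

The average fidelity used in [1] is $(dF+1)/(d+1)$, so both rank links in the same way. A qubit channel acts on Bloch vectors by $x\mapsto Rx+c$, with $\|R\|\le1$ and $F=(1+\operatorname{tr}R)/4$.

A *bounce* sends a qubit from the source S to the destination D and back. Network benchmarking inserts random Clifford gates between transmissions. This *twirl* replaces each link by the depolarizing channel of the same fidelity.

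### B. Entanglement Distillation

We use the following standard fact.

**Fact 1.** *Fix $d$ and $F_{\min}>1/d$. Local operations and classical communication turn $O(k)$ uses of any channel with $F>F_{\min}$ into $k$ ebits with fidelity $1-e^{-\Omega(k)}$. The procedure and the constants depend only on $d$ and $F_{\min}$.*

To obtain it, twirl the Choi states and project them onto two-qubit states of fidelity above $1/2$ [7]. Apply a constant number of recurrence rounds [8]. Then distill with a code of positive rate and linear distance [8], [9]. Chernoff bounds control the yield and the failure probability.

## III. Model

### A. Problem Definition

There are $L\ge2$ links. Each use of link $i$ applies the same unknown channel $\mathcal E_i$ on $\mathbb C^d$. An instance is *admissible* if every $F_i=F(\mathcal E_i)$ exceeds a known constant $F_{\min}>1/d$.

A *protocol* receives $\delta$ and chooses each link classically and adaptively. Between link uses it may perform any quantum operation, with any amount of memory. It may even use a free noiseless channel between S and D. A *network protocol* has only local operations, classical communication and the links. Local operations are ideal in both cases.

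A protocol is *correct* if, for every $\delta$ and every admissible instance, it outputs a link of non-maximal fidelity with probability at most $\delta$.

Cost is the number of link uses, so a bounce costs two. We state costs for instances with $F_1>F_2\ge\dots\ge F_L$, and put $\Delta_i=F_1-F_i$ for $i\ge2$ and $\Delta_1=\Delta_2$. The *rate* of a protocol on an instance is the infimum of those $T$ for which it stops within $T\ln(1/\delta)$ uses with probability tending to 1 as $\delta\to0$.

Our last algorithm works in the more restrictive *bounce setting*:

- $d=2$, each link applies the same channel in both directions, and single-qubit gates are ideal.
- Only S prepares and measures, one qubit at a time.
- The prepared Bloch vector $s$ is fixed but unknown. So is the $\pm1$-valued measurement, whose mean on Bloch vector $x$ is $e_0+e\cdot x$.
- The visibility $A=e_zs_z$ is at least a known $A_0>0$.

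**Motivating Example.** Let two qubit links be unknown rotations with fidelities $3/4$ and $3/4-\Delta$. After twirling they behave like coins, and telling them apart takes order $\Delta^{-2}$ uses. Without twirling, the rotations accumulate over repeated bounces, and order $\Delta^{-1}$ uses suffice. General links lie between these extremes.

### B. Bandit Formulation

Define

$$K=\frac1d\sum_a\overline{\operatorname{tr}K_a}\,K_a,\qquad \Gamma=F\,I-KK^\dagger,\qquad \boxed{\ \sigma(\mathcal E)=\frac1d\operatorname{tr}\sqrt\Gamma\ }$$

The matrix $K$ does not depend on the Kraus representation, because $(\mathcal E\otimes\mathrm{id})(\Phi)|\Phi\rangle=(K\otimes I)|\Phi\rangle$. Write

$$V=\sum_aK_a\otimes|a\rangle,\qquad |g\rangle=\sum_a\frac{\operatorname{tr}K_a}{d}|a\rangle,\qquad G=I\otimes|g\rangle .$$

Then $V$ is an isometry, $\langle g|g\rangle=F$ and $K=G^\dagger V$. Hence

$$\Gamma=G^\dagger(I-VV^\dagger)G\ \ge 0. \tag{2}$$

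Since $\operatorname{tr}K=dF$, two applications of Cauchy–Schwarz give $\sigma^2\le\operatorname{tr}\Gamma/d\le F(1-F)$. Equality holds exactly when $K=FI$. For $F>0$, we have $\sigma=0$ exactly when $\mathcal E$ is unitary.

We will show that link $i$ behaves like an arm with mean $F_i$ and variance $\sigma_i^2=\sigma(\mathcal E_i)^2$. The characteristic time of a Gaussian bandit with variances $v=(v_i)$ is [6]

$$T_G(v)=\min\Big\{\sum_it_i:\ t\ge0,\ \ \frac{v_1}{t_1}+\frac{v_i}{t_i}\le\frac{\Delta_i^2}{2}\ \text{ for all }i\ge2\Big\}, \tag{3}$$

with $0/0=0$. It is monotone and homogeneous in $v$, and at least $2\sum_iv_i/\Delta_i^2$. For two links, $T_G(\sigma^2)=2(\sigma_1+\sigma_2)^2/\Delta_2^2$.

## IV. Algorithms

### A. Algorithm Design

The first algorithm attains the optimal constant. Its subroutine `Block` starts from a guess of the channel. Before sending a block of probes, S weakly measures the part of the final readout that, under this guess, is determined by the input. That outcome is later subtracted from the readout. A wrong guess can increase the variance, but it never changes the mean.

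**Algorithm 1** (parameter $\eta\le1/8$, with $n,b,r$ from Lemma 1). For rounds $s=1,2,\dots$, put $\ell_s=\ln(4Ls^2/\delta)$ and do the following.

1. Run prepare-and-measure tomography with $\lceil C's\ell_s\rceil$ uses of each link. Here $C'=C'(d,r)$ is such that each estimated channel $\hat{\mathcal E}_i$ is within diamond distance $r$ of $\mathcal E_i$, except with probability $e^{-\ell_s}$.
2. Let $a$ be the link of largest estimated fidelity. On a tie, go to the next round. Let $t$ solve (3) with $a$ as the best link, the estimated gaps $\hat\Delta_i$, and $v_i=\sigma(\hat{\mathcal E}_i)^2+\eta$.
3. On each link $i$, average $m_i$ runs of `Block`$(\hat{\mathcal E}_i)$ to obtain $\bar Y_i$, where
$$m_i=\Big\lceil \ell_s\Big(\frac{t_i}{n(1-4\eta)^2}+\frac{2b}{\eta\hat\Delta_i}\Big)\Big\rceil .$$
4. Output $a$ if $\bar Y_a-\bar Y_i>(1-3\eta)\hat\Delta_i$ for every $i\ne a$.

The second algorithm keeps the elimination loop of LinkSelFiE. Its subroutine `Refine` replaces the random gates by the inverse of the link's estimated rotation. It then bounces for as long as the remaining noise allows.

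**Algorithm 2** (bounce setting). Start with all links and $\hat R_i=0$. In phase $s=1,2,\dots$, do the following.

1. For each surviving link, update $\hat R_i$ by `Refine` (Lemma 2), with accuracy $2^{-s}$ and failure probability $\delta/(Ls(s+1))$.
2. Put $\hat F_i=(1+\operatorname{tr}\hat R_i)/4$. Remove every link whose $\hat F_i$ is more than $2^{1-s}$ below the largest surviving estimate.
3. If one link remains, output it.

### B. Theoretical Analysis

We first state the guarantees of the two subroutines. They are proved in Appendices A and B.

**Lemma 1** (`Block`). *Fix $\eta\in(0,1)$ and an admissible helper link. There are $n,b,r>0$, depending only on $\eta,d,F_{\min}$, with the following property. For every guess $\mathcal E_0$, some network procedure uses the tested link $n$ times and the helper at most $\eta n$ times, and returns $Y\in[-b,b]$ such that:*

- *(a) $\mathbb EY=\kappa F(\mathcal E)$ for every tested channel $\mathcal E$, where $\kappa\in[1-\eta,1]$ does not depend on $\mathcal E$ or $\mathcal E_0$;*
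- *(b) $n\operatorname{Var}Y\le\sigma(\mathcal E_0)^2+\eta$ whenever $\|\mathcal E-\mathcal E_0\|_\diamond\le r$.*

We use one helper for all links, so the common factor $\kappa$ does not affect the ranking.

**Lemma 2** (`Refine`). *In the bounce setting, let $F\ge1/2$ and $\varepsilon\le1/2$. Given $\hat R$ with $\|\hat R-R\|\le2\varepsilon$, one can estimate $R$ within $\varepsilon$, except with probability $\delta'$, using $O\big((\sigma^2/\varepsilon^2+1/\varepsilon)\ln(2/\delta')\big)$ bounces. The constant depends only on $A_0$.*

The next three theorems are proved in Appendices C and D.

**Theorem 1** (Lower Bound). *Put $w_1=F_2$ and $w_i=1-F_1$ for $i\ge2$, and let*

$$T_{\rm lb}=\max\Big\{T_G\big((\sigma^2-\Delta_L)_+\big),\ \ \sum_i\max\Big(\frac{2(\sigma_i^2-\Delta_i)}{\Delta_i^2},\frac{w_i}{\Delta_i}\Big)\Big\}.$$

*For every correct protocol, every admissible instance and every $T<T_{\rm lb}$, the probability of stopping within $T\ln(1/\delta)$ uses tends to 0 as $\delta\to0$.*

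In particular, the expected cost is at least $(T_{\rm lb}-o(1))\ln(1/\delta)$.

**Theorem 2** (Rate of Algorithm 1). *For every $\eta>0$ there is a correct network protocol whose rate on every admissible instance is at most*

$$T_G(\sigma^2+\eta)+C\sum_i\frac1{\Delta_i},$$

*where $C$ depends only on $\eta$, $d$ and $F_{\min}$.*

**Corollary 1** (Exact Small-Gap Cost). *Fix $\sigma_0,\epsilon>0$. There are a correct network protocol and a $\Delta_0>0$, independent of $L$, for which the following holds. On every admissible instance with all $\sigma_i\ge\sigma_0$ and $\Delta_L\le\Delta_0$, this protocol has rate at most $(1+\epsilon)T_G(\sigma^2)$, and every correct protocol has rate at least $(1-\epsilon)T_G(\sigma^2)$.*

*Proof.* Take $\eta=\epsilon\sigma_0^2/2$. Use monotonicity and homogeneity of $T_G$, together with $\sum_i1/\Delta_i\le\Delta_LT_G(\sigma^2)/(2\sigma_0^2)$. ∎

**Theorem 3** (Cost of Algorithm 2). *In the bounce setting, Algorithm 2 is correct. On an admissible instance, with probability at least $1-\delta$, it stops after*

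$$O\Big(\sum_i\Big(\frac{\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big)\ln\Big(\frac L\delta\ln\frac4{\Delta_i}\Big)\Big)$$

*bounces. The constant depends only on $A_0$.*

The same quantity settles the estimation problem for a single channel (Appendix E).

**Theorem 4** (Optimal Variance). *Consider bounded estimators of $F$ that use a channel $n$ times, with arbitrary adaptive quantum operations in one laboratory, and are unbiased for every channel. Let $v_n(\mathcal E)$ be the infimum of their variances at $\mathcal E$. For every channel $\mathcal E$, we have $nv_n(\mathcal E)\ge\sigma(\mathcal E)^2$ and $nv_n(\mathcal E)\to\sigma(\mathcal E)^2$.*

**Remark 1** (Tightness of Theorem 3). Algorithm 2 has rate $O(H)$, where $H=\sum_i(\sigma_i^2/\Delta_i^2+1/\Delta_i)$. If $\sigma_i^2\ge2\Delta_i$, the $i$th term of the sum in $T_{\rm lb}$ is at least $2/3$ of the $i$th term of $H$. Otherwise it is at least $w_i/3$ of that term, and the term is at most $3/\Delta_2$. Also $w_1>1/2$.

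Hence $H\le6T_{\rm lb}$ when $\sigma_i^2\ge2\Delta_i$ for all $i\ge2$. In general $H=O(\min\{L,1/(1-F_1)\})\,T_{\rm lb}$. We have not closed this factor when many inferior links have $\sigma_i^2<2\Delta_i$.

**Remark 2** (Compare to twirled benchmarking). A correct protocol that sees only twirled links behaves as it would on depolarizing links of the same fidelities. Theorem 1 therefore applies to it with $F_i(1-F_i)$ in place of $\sigma_i^2$. This covers every choice of bounce numbers and of estimator built on the survival outcomes.

## V. Performance Evaluation

The comparison with twirling can be made exactly, so we use no simulations. The first two rows contain the four noise models of [1].

| Qubit link | $K$ | $\sigma^2$ |
|---|---|---|
| Depolarizing, dephasing, bit flip | $FI$ | $F(1-F)$ |
| Amplitude damping of strength $\gamma$ | $\sqrt F\operatorname{diag}(1,\sqrt{1-\gamma})$ | $F\gamma/4$ |
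| $U=e^{-i\theta Z}$, then depolarizing with $p=1-4q$ | $p\cos\theta\,U+qI$ | $q(1-q)+2qp\cos^2\theta$ |

**Pauli noise.** Twirling loses nothing, and $T_G(F(1-F))$ is the optimal small-gap rate. This includes all links realized by standard teleportation with no further noise, since these are Pauli channels [10]. On such links our result is a limit on any improvement of LinkSelFiE.

**Amplitude damping.** Here

$$\frac{\sigma^2}{F(1-F)}=\frac{1+\sqrt{1-\gamma}}{3+\sqrt{1-\gamma}}\le\frac12 .$$

In the small-gap limit, every twirled protocol therefore pays at least twice the optimal rate.

**Coherent errors.** In the last row $\sigma^2\le3q$ for every angle $\theta$. Only the depolarizing part of the noise is paid for at the rate $\Delta^{-2}$. In the motivating example, twirled protocols have rate at least $(3/2-o(1))\Delta^{-2}$, while the optimal rate in the bounce setting is $\Theta(1/\Delta)$.

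## VI. Related Work

LinkSelFiE [1] and its extension to paths [3] give upper bounds through twirled benchmarking. Harper et al. [4] obtain multiplicative precision from long random sequences. Direct fidelity estimation [5] uses product inputs and Pauli measurements. These methods do not exploit the coherent part of a link's noise.

The closest theory is that of channel metrology. Building on bounds such as that of Fujiwara and Imai [12], Zhou and Jiang [11] determine the asymptotic Fisher information of any known one-parameter family of channels. They express it as a semidefinite program and attain it by error correction and spin squeezing. Gross and Caves [13] relate estimation of a function of many channel parameters to a hardest one-parameter problem, and name average fidelity as an example. Semiparametric quantum bounds are developed in [14], [15].

These works suggest a variational description of the limit in Theorem 4. To our knowledge, the closed form, the exactly unbiased estimator attaining it with all other parameters unknown, and Theorems 1–3 are new. The transition between Heisenberg and classical scaling found in [25] concerns full tomography and is governed by dimensions and Kraus rank.

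Several of our tools are borrowed:

- The lower bound combines channel simulation by program states [16] with pinching [17].
- Squeezing by a nondemolition measurement is from [18], and its benefit under decoherence from [19].
- The distributed readout uses qubitization [20], the sine window [22], and the passing of an index register between parties [21].
- `Refine` follows the doubling method of [23], [24], and its analysis uses a polar decomposition of a Kraus operator, as in [26].

## VII. Conclusion

For memoryless links with fidelity above $F_{\min}>1/d$ and $\sigma_i$ bounded below, the optimal small-gap rate of link selection is $T_G(\sigma^2)$. Twirling replaces $\sigma^2$ by its largest possible value, $F(1-F)$. Attaining the exact constant uses large ideal quantum memories, whereas one bouncing qubit gives the bound of Theorem 3. The exact rate at fixed gaps, and the factor left in Remark 1, remain open.

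## Appendix

### A. Proof of Lemma 1

Let $V,G,\Gamma,\sigma$ belong to the guess $\mathcal E_0$, and put $F_0=F(\mathcal E_0)$. Implied constants depend only on $\eta,d,F_{\min}$. Steps 1 and 2 build an estimator that uses a joint measurement by S and D. Steps 3 and 4 implement it over the network.

**Step 1: an unbiased estimator.** Put

$$\rho=\frac{\sqrt\Gamma+\eta I}{d(\sigma+\eta)},\qquad \tau=(\rho^{1/2})^{\mathsf T},\qquad|\psi\rangle=\sqrt d\,(I\otimes\tau)|\Phi\rangle .$$

Then $\operatorname{tr}\rho=1$ and $\|\rho^{-1}\|=O(1)$. The first factor of $\psi$ is the probe, and the second is a reference kept by S.

Every state $\omega$ of probe and reference equals $(\mathrm{id}\otimes\Lambda_\omega)(\Phi)$ for a unique linear map $\Lambda_\omega$, which depends linearly on $\omega$. When this map is invertible, define the Hermitian operator $X_\omega=(\mathrm{id}\otimes(\Lambda_\omega^*)^{-1})(\Phi)$, where $*$ denotes the adjoint map. Then

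$$\operatorname{tr}[X_\omega(\mathcal E\otimes\mathrm{id})(\omega)]=F(\mathcal E)\quad\text{for every channel }\mathcal E. \tag{4}$$

In particular, $X_\psi=d^{-1}(I\otimes\tau^{-1})\Phi(I\otimes\tau^{-1})$. Let $B=V^\dagger X_\psi V$, with identities on other systems implicit. By (4), $\langle\psi|B|\psi\rangle=F_0$. A bar will denote the average of an operator over $n$ copies.

Fix a smooth, even, real function $\phi$ supported in $[-1,1]$ with $\int\phi^2=1$. Put $h=n^{-2/3}$. Node S prepares $\Psi=\psi^{\otimes n}$ and measures it with the Kraus operators

$$M_y=h^{-1/2}\phi\big((y-\bar B)/h\big),\qquad y\in\mathbb R.$$

The outcome satisfies $\mathbb Ey=F_0$ and $|y|=O(1)$.

Let $\omega$ be the state of one copy after this measurement, averaged over $y$. Let $\beta_j$ be the eigenvalues of $B$, and put $c(u)=\int\phi(y)\phi(y+u)\,dy=1-O(u^2)$. Tracing out the other copies gives, in an eigenbasis of $B$,

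$$\omega_{jj'}=\psi_{jj'}\;c\big((\beta_j-\beta_{j'})/(nh)\big).$$

So $\|\omega-\psi\|=O(n^{-2/3})$. For large $n$, the map $\Lambda_\omega$ is therefore invertible and $\|X_\omega-X_\psi\|=O(n^{-2/3})$.

Now send the probes through the link and measure $\bar X_\omega$, with outcome $x$. Return $Y=x-y+F_0$. By (4), $\mathbb EY=F(\mathcal E)$ for every $\mathcal E$.

**Step 2: the variance at $\mathcal E_0$.** We have

$$\operatorname{Var}Y=\mathbb E(x-y)^2=\int\big\|(\bar X_\omega-y)V^{\otimes n}M_y|\Psi\rangle\big\|^2dy .$$

Put $Q=(I-VV^\dagger)X_\psi V$, so that $X_\psi V=VB+Q$ and $V^\dagger Q=0$. Let $Q_j$ be $V^{\otimes n}$ with its $j$th factor replaced by $Q$. Then

$$(\bar X_\omega-y)V^{\otimes n}=(\bar X_\omega-\bar X_\psi)V^{\otimes n}+V^{\otimes n}(\bar B-y)+\frac1n\sum_jQ_j .$$

The first term has norm $O(n^{-2/3})$. The second has norm at most $h$ on the range of $M_y$. The $Q_j$ have mutually orthogonal ranges. By the triangle inequality,

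$$\sqrt{\operatorname{Var}Y}\le O(n^{-2/3})+\sqrt{\operatorname{tr}(\omega Q^\dagger Q)/n}.$$

Since $\langle\Phi|V|\Phi\rangle=|g\rangle$, we have $X_\psi V|\psi\rangle=d^{-1/2}(G\rho^{-1/2}\otimes I)|\Phi\rangle$. By (2),

$$\|Q|\psi\rangle\|^2=d^{-2}\operatorname{tr}(\rho^{-1}\Gamma)\le\sigma(\sigma+\eta).$$

As $\sigma\le1/2$, it follows that

$$n\operatorname{Var}Y\le\sigma^2+\eta/2+O(n^{-1/6}). \tag{5}$$

**Step 3: a readout with $o(n)$ ebits.** Hermitian unitaries span the Hermitian matrices. So we can write $X_\omega=\sum_{a=1}^{d^4}c_aP_a\otimes P'_a$, with Hermitian unitaries $P_a,P'_a$, coefficients $c_a\ge0$, and $\alpha=\sum_ac_a=O(1)$. On an index register define

$$|\chi\rangle=\sum_{j,a}\sqrt{\frac{c_a}{n\alpha}}\,|j,a\rangle,\qquad U=\sum_{j,a}|j,a\rangle\langle j,a|\otimes(P_a\otimes P_a')^{(j)},$$

where $(j)$ indicates the $j$th copy. Let $\mathcal W=(2|\chi\rangle\langle\chi|-I)U$. Since $U^2=I$, every vector $v$ satisfies

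$$\tfrac12(\mathcal W+\mathcal W^{-1})(\chi\otimes v)=\chi\otimes\bar X_\omega v/\alpha .$$

Thus, if the eigenphase $\theta$ of $\mathcal W$ were measured, $\alpha\cos\theta$ would have the law of $x$ given $y$.

Let $J$ be a power of two in $[n^{2/3},2n^{2/3})$. Prepare a control register $\sum_{m=1}^Ja_m|m\rangle$ with $a_m\propto\sin(\pi m/(J+1))$, and apply $\mathcal W^m$ controlled on $m$. Measure the control with the phase measurement built from the vectors $\sum_me^{im\hat\theta}|m\rangle$. Given $\theta$,

$$\mathbb Ee^{i(\hat\theta-\theta)}=\sum_ma_ma_{m+1}=\cos\frac\pi{J+1}=:\lambda .$$

So $x'=\alpha\cos\hat\theta/\lambda$ has conditional mean $\alpha\cos\theta$. Its conditional variance is at most $2\alpha^2(1-\lambda)/\lambda^2=O(n^{-4/3})$. Replacing $x$ by $x'$ preserves the mean, the bound (5), and $|Y|=O(1)$.

For each of the $J$ applications of $\mathcal W$, node S teleports the control and index registers to D. Node D applies its factors $P_a$ and teleports both registers back, and S does the rest. This takes $k=\Theta(n^{2/3}\log n)$ ebits, a number independent of $\mathcal E_0$.

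**Step 4: imperfect ebits.** Produce the $k$ ebits from $O(k)=o(n)$ uses of the helper by Fact 1, and twirl them jointly. Their state becomes

$$\kappa\,\Phi_{2^k}+(1-\kappa)I/4^k,\qquad 0\le1-\kappa\le e^{-\Omega(k)},$$

where $\Phi_{2^k}$ is maximally entangled and $\kappa$ depends only on the helper and on $k$.

In the second component, the last teleportation delivers a maximally mixed control register. Then $\hat\theta$ is uniform, $\mathbb Ex'=0$ and $\mathbb EY=0$. This proves (a) for large $n$.

The second component adds $O(e^{-\Omega(k)})$ to $\mathbb E(Y-F_0)^2$. Replacing the tested channel $\mathcal E_0$ by $\mathcal E$ adds $O(n\|\mathcal E-\mathcal E_0\|_\diamond)$. In view of (5), choosing $n$ large and then $r$ small proves (b). ∎

### B. Proof of Lemma 2

**Distance from a rotation.** Let $\iota=\min_{O\in SO(3)}\|R-O\|$. We first show that $\iota\le24\sigma^2$.

Choose the environment basis so that $|g\rangle=\sqrt F|0\rangle$. Then $K_0=K/\sqrt F$ is a Kraus operator. Put $\gamma=\|I-K_0^\dagger K_0\|$. We have $\sigma\ge\frac12\sqrt{F\gamma}$, so $\gamma\le8\sigma^2$.

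The unitary polar factor $U$ of $K_0$ satisfies $\|K_0-U\|\le\gamma$. The other Kraus operators contribute trace at most $\gamma$. Hence $\|\mathcal E(\rho)-U\rho U^\dagger\|_1\le3\gamma$ for every state $\rho$. This trace norm is the distance between Bloch vectors. Comparing antipodal inputs gives $\iota\le3\gamma\le24\sigma^2$.

**Reading matrix entries.** Apply an independent uniform Pauli gate just after preparation and just before measurement. Multiply the outcome by $-1$ for each of these two gates that reverses the $z$ axis. If the sequence in between has linear part $M$, the result has mean $AM_{zz}$.

Additional rotations select the other entries, and the empty sequence estimates $A\ge A_0$. By Hoeffding's inequality, $O(u^{-2}\ln(2/\delta'))$ runs estimate $M$ within any $u\le1$, except with probability $\delta'$.

**Refinement.** Let $O$ be a rotation nearest to $\hat R$. Put $\mu=\|\hat R-O\|+2\varepsilon$ and $M=O^{\mathsf T}R$. Then

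$$\|M-I\|\le\mu\le\iota+4\varepsilon .$$

It suffices to use $O(\mu\varepsilon^{-2}\ln(2/\delta'))$ bounces.

*Case $\mu\le1/8$.* Put $\nu=2\lfloor1/(8\mu)\rfloor$, so that $1/(8\mu)\le\nu\le1/(4\mu)$. Each node applies $O^{\mathsf T}$ on receiving the qubit. A sequence of $\nu/2$ bounces then has linear part $M^\nu$. Estimate it within $\nu\varepsilon/4$, at a cost of $O(\nu^{-1}\varepsilon^{-2}\ln(2/\delta'))$ bounces.

Among matrices with $\|M'-I\|\le\mu$, choose one whose $\nu$th power is nearest to the estimate. Then $\|M^\nu-M'^\nu\|\le\nu\varepsilon/2$. On the other hand,

$$M^\nu-M'^\nu=\sum_{j<\nu}M^j(M-M')M'^{\,\nu-1-j}.$$

Each summand differs from $M-M'$ by at most $((1+\mu)^\nu-1)\|M-M'\|\le\frac12\|M-M'\|$. Hence $\|M^\nu-M'^\nu\|\ge\frac\nu2\|M-M'\|$, and so $\|M-M'\|\le\varepsilon$. Return $OM'$.

*Case $\mu>1/8$.* A single bounce in which D applies a rotation $O'$ has linear part $RO'R$. Rotations span the real $3\times3$ matrices. So a fixed finite set of these experiments determines every product $R_{ab}R_{cd}$ linearly, and hence $(\operatorname{tr}R)R$ and $(\operatorname{tr}R)^2$. Since $\operatorname{tr}R=4F-1\ge1$, the matrix $R$ is a Lipschitz function of these quantities. Thus $O(\varepsilon^{-2}\ln(2/\delta'))$ bounces suffice. ∎

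### C. Proof of Theorem 1

We embed each link in a family of channels that can be simulated from one pure qubit. The phase of that qubit will not affect the fidelity, and averaging over it makes the problem classical.

Let $W$ be an isometry with the same domain and codomain as $V$ and with $V^\dagger W=0$. We may enlarge the environment by adding zero Kraus operators. For a unit vector $\xi\in\mathbb C^2$, the isometry $\xi_0V+\xi_1W$ defines a channel $\mathcal E_\xi$, and $\mathcal E_{|0\rangle}=\mathcal E$.

The map $\xi\otimes v\mapsto(\xi_0V+\xi_1W)v$ is itself an isometry. So a fixed operation applies $\mathcal E_\xi$ by consuming one copy of the *program qubit* $\xi$.

Define $g_W$ from $W$ as $g$ was defined from $V$. Then $F(\mathcal E_\xi)=\langle\xi|\Xi|\xi\rangle$, where $\Xi$ is the Gram matrix of $g$ and $g_W$. In particular $0\le\Xi\le I$.

Suppose $\Xi$ has eigenvalues $x_-<x_+$ with eigenvectors $e_\pm$. Put $\zeta=x_+-x_-\le1$, and choose phases so that $|0\rangle=\sqrt q\,e_++\sqrt{1-q}\,e_-$. For every $\varphi$, the program

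$$\sqrt{q'}e^{i\varphi}e_++\sqrt{1-q'}\,e_- \tag{6}$$

gives a channel of fidelity $F'=x_-+\zeta q'$. We say that the link can be *moved to $F'$ at price $c$* if this holds for some $W$ and $q'$ with binary relative entropy $\mathrm{kl}(q,q')\le c<\infty$.

**Lemma 3.** *A link with $F>0$ can be moved:*

- *(a) to any $F'$ with $u=|F'-F|<\sigma^2$, at price $u^2/(2(\sigma^2-u))$;*
- *(b) to any $F'\in(0,F]$, at price $\ln(F/F')$;*
- *(c) to any $F'\in(F,1)$, at price $\ln((1-F)/(1-F'))$.*

*Proof.* For (a), use (2) to write the polar decomposition $(I-VV^\dagger)G=W\sqrt\Gamma$. Extend $W$ on $\ker\Gamma$ to an isometry with $V^\dagger W=0$. Then $W^\dagger G=\sqrt\Gamma$, so

$$\Xi_{01}=\tfrac1d\operatorname{tr}(G^\dagger W)=\sigma. \tag{7}$$

The variance of $\Xi$ in the state $|0\rangle$ is therefore $\zeta^2q(1-q)=\sigma^2$.

Take $q'=q\pm u/\zeta$, which lies in $(0,1)$ because $u/\zeta<q(1-q)$. For $z$ between $q$ and $q'$ we have $\zeta^2z(1-z)\ge\sigma^2-u$. Hence

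$$\mathrm{kl}(q,q')=\int_q^{q'}\frac{z-q}{z(1-z)}\,dz\le\frac{u^2}{2(\sigma^2-u)} .$$

For (b) and (c), take $W=U\otimes|*\rangle$, where $|*\rangle$ is a new environment vector and $U$ is unitary. A traceless $U$ gives $\Xi=\operatorname{diag}(F,0)$, $q=1$ and $q'=F'/F$. The choice $U=I$ gives $\Xi=\operatorname{diag}(F,1)$, $q=0$ and $1-q'=(1-F')/(1-F)$. ∎

Call $(i,c_1,c_i)$, with $i\ge2$, a *reversal* if links $1$ and $i$ can be moved at prices $c_1$ and $c_i$ to fidelities $F_{\min}<F_1'<F_i'$. Let $N_j$ count the uses of link $j$, and put $\ell=\ln(1/\delta)$.

**Lemma 4.** *Fix a correct protocol, a reversal, and $T,\gamma>0$. The probability that the protocol outputs link 1 within $T\ell$ uses, with $c_1N_1+c_iN_i\le(1-\gamma)\ell$, tends to 0 as $\delta\to0$.*

*Proof.* Put $n=\lfloor T\ell\rfloor$, and fix counts $n_1+n_i\le n$ with $c_1n_1+c_in_i\le(1-\gamma)\ell$. Consider the event that the protocol outputs 1 within $n$ uses, with $(N_1,N_i)=(n_1,n_i)$.

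We can decide this event from $n_1$ and $n_i$ program qubits, by simulating the protocol and aborting if it asks for more. So the event corresponds to an operator $0\le\Pi\le I$ on these qubits.

For $k=(k_1,k_i)$, let $D_k$ be the normalized uniform superposition of the strings in $e_\pm$ that have $k_j$ symbols $e_+$ in group $j$. Let $\pi$ and $\pi'$ be the product binomial laws with parameters $(q_1,q_i)$ and $(q_1',q_i')$. The true program state is $\sum_k\sqrt{\pi(k)}D_k$. By Cauchy–Schwarz, the event has probability

$$P\le(n+1)^2\sum_k\pi(k)\langle D_k|\Pi|D_k\rangle .$$

For all phases $\varphi_1,\varphi_i$, the programs (6) give an admissible instance on which the answer 1 is wrong. Averaging the error bound over both phases gives

$$\sum_k\pi'(k)\langle D_k|\Pi|D_k\rangle\le\delta .$$

Under $\pi$, the variable $\ln(\pi/\pi')$ is a sum of at most $n$ independent bounded terms, and its mean is at most $(1-\gamma)\ell$. By Hoeffding's inequality it exceeds $(1-\gamma/2)\ell$ with probability $e^{-\Omega(\ell)}$, uniformly in the counts. Therefore

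$$P\le(n+1)^2\big(\delta^{\gamma/2}+e^{-\Omega(\ell)}\big).$$

Summing over at most $(n+1)^2$ pairs of counts proves the lemma. ∎

Call $t\in[0,\infty)^L$ *feasible* if $c_1t_1+c_it_i\ge1$ for every reversal. We show that feasibility implies $\sum_jt_j\ge T_{\rm lb}$.

Move link 1 alone to just below $F_2$. Lemma 3(b) and $\ln(1+x)\le x$ give $t_1\ge F_2/\Delta_2$. If $F_1<1$, moving link $i$ alone to just above $F_1$ gives $t_i\ge(1-F_1)/\Delta_i$ in the same way. So $t_j\ge w_j/\Delta_j$ for all $j$.

Next fix $i\ge2$, and put $a_j=(\sigma_j^2-\Delta_i)_+$ for $j\in\{1,i\}$. We have $t_1>0$. If $a_i>0$, then $1-F_i\ge\sigma_i^2>\Delta_i$, so $F_1<1$ and $t_i>0$. Hence $\Sigma=a_1/t_1+a_i/t_i$ is finite.

Suppose $\Sigma>0$, and take $\Delta'$ slightly larger than $\Delta_i$. Move link 1 down and link $i$ up, link $j$ by $u_j=\Delta'a_j/(t_j\Sigma)$. A link with $a_j=0$ stays where it is, at price zero. Since $u_1+u_i=\Delta'$, this is a reversal. Applying Lemma 3(a) and letting $\Delta'\downarrow\Delta_i$ gives

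$$1\le\sum_{j:\,a_j>0}t_j\,\frac{\Delta_i^2a_j^2}{2a_jt_j^2\Sigma^2}=\frac{\Delta_i^2}{2\Sigma}.$$

So $a_1/t_1+a_i/t_i\le\Delta_i^2/2$ in all cases. This yields $\sum_jt_j\ge T_G((\sigma^2-\Delta_L)_+)$. It also yields $t_j\ge2(\sigma_j^2-\Delta_j)/\Delta_j^2$ for every $j$, using $i=2$ when $j=1$. Thus $\sum_jt_j\ge T_{\rm lb}$.

Finally, let $T<T_{\rm lb}$. No point of the simplex $\{t\ge0:\sum_jt_j\le T\}$ is feasible. By compactness there are finitely many reversals and a $\gamma>0$ such that every point of the simplex satisfies $c_1t_1+c_it_i\le1-\gamma$ for one of them.

Apply this to $t_j=N_j/\ell$. By Lemma 4, the probability of outputting link 1 within $T\ell$ uses tends to 0. The other outputs have total probability at most $\delta$. ∎

### D. Proofs of Theorems 2 and 3

*Theorem 2.* Consider round $s$ of Algorithm 1. Tomography fails with probability at most $Le^{-\ell_s}$. Condition on a successful outcome of it, and suppose $F_i>F_a$ for some $i$.

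By Lemma 1(a), $\bar Y_a-\bar Y_i$ has negative mean. By Lemma 1(b) and (3), its variance is at most

$$\frac{v_a}{nm_a}+\frac{v_i}{nm_i}\le\frac{(1-4\eta)^2\hat\Delta_i^2}{2\ell_s}.$$

Its independent centered summands are bounded by $2b/\min(m_a,m_i)\le\eta\hat\Delta_i/\ell_s$, because $\hat\Delta_a\le\hat\Delta_i$. By Bernstein's inequality it exceeds $(1-4\eta)\hat\Delta_i+\eta\hat\Delta_i$ with probability at most $e^{-\ell_s}$. The total error probability is therefore at most $\sum_s(L+1)e^{-\ell_s}<\delta$.

Now let $\delta\to0$ on a fixed instance, and consider the first round. In probability, $\hat{\mathcal E}_i\to\mathcal E_i$, so $a\to1$, $\hat\Delta_i\to\Delta_i$ and $v_i\to\sigma_i^2+\eta$. Also $\bar Y_1-\bar Y_i\to\kappa\Delta_i\ge(1-\eta)\Delta_i$. So the algorithm stops in this round with probability tending to 1.

The function $T_G$ is continuous at positive variances and gaps, being monotone and homogeneous in each of these vectors. Counting the helper and the tomography, the rate is at most

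$$\frac{1+\eta}{(1-4\eta)^2}\,T_G(\sigma^2+\eta)+\frac{2(1+\eta)bn}{\eta}\sum_i\frac1{\Delta_i}+C'L .$$

Since $\sigma_i^2\le1/4$, the first term is at most $T_G(\sigma^2+O(\eta))$. Also $L\le\sum_i1/\Delta_i$. Rescaling $\eta$ finishes the proof. ∎

*Theorem 3.* Initially $\|\hat R_i-R_i\|\le1$, so Lemma 2 applies by induction on the phase. With probability at least $1-\delta$, all calls succeed. Then $|\hat F_i-F_i|\le2^{-s}$ for every link that survives to phase $s$.

On this event no link of maximal fidelity is removed. An inferior link $i$ is removed by the first phase with $4\cdot2^{-s}<\Delta_i$, and link 1 is tested no longer than that phase for $i=2$. So link $i$ takes part in at most $\log_2(8/\Delta_i)$ phases. Phase $s$ costs it

$$O\big((\sigma_i^24^s+2^s)\ln(2Ls(s+1)/\delta)\big)$$

bounces. Summing the geometric series gives the bound. ∎

### E. Proof of Theorem 4

Take $W$ as in (7) and $\xi=(\cos u,\sin u)$. The derivative of $F(\mathcal E_\xi)$ at $u=0$ is $2\sigma$. An $n$-use estimator is a measurement on $\xi^{\otimes n}$, whose quantum Fisher information is $4n$. The quantum Cramér–Rao inequality gives variance at least $(2\sigma)^2/(4n)=\sigma^2/n$.

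Conversely, Steps 1 and 2 of Appendix A with $\mathcal E_0=\mathcal E$ give a bounded estimator that is unbiased for every channel. These steps place no condition on the fidelity. By (5), $\limsup_nnv_n(\mathcal E)\le\sigma^2+\eta/2$ for every $\eta\in(0,1)$. ∎
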